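\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\kD}{\mathsf{D}}
\newcommand{\kG}{\mathsf{G}}
\newcommand{\kW}{\mathsf{W}}
\newcommand{\kX}{\mathsf{X}}
\newcommand{\kY}{\mathsf{Y}}

\title{\bf The global dual error bound is necessary for\\ constant-stepsize primal-dual methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Luo proved a global dual error bound for polyhedral sets. They deduced that the smoothed proximal augmented Lagrangian method (S-prox-ALM), run with constant stepsizes, solves linearly constrained nonconvex problems in $\mathcal{O}(1/\epsilon^2)$ iterations. We ask whether the algorithm needs such a bound, or only its analysis does. For every closed convex set and every constraint matrix we prove a dichotomy. Either the bound holds, and S-prox-ALM attains this rate for all objectives and right-hand sides. Or it fails, and every single-loop method with constant coefficients, whatever momentum, extrapolation or averaging it uses, has an infeasible periodic orbit for some objective and right-hand side. The error bound constant determines the safe range of the smoothing stepsize of S-prox-ALM up to an absolute factor, and we compute this constant exactly for polyhedra. We also give one strictly feasible problem, over three ellipsoids in $\R^6$, on which all of these methods have a nonconvergent orbit.
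\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P1}
\begin{array}{ll}
\mbox{minimize}& f(x)\\[3pt]
\mbox{subject to}& Ax=b,\ x\in P,
\end{array}
\end{equation}
where $P\subseteq\R^n$ is closed and convex, $A\in\R^{m\times n}$, and $f$ is smooth but need not be convex. The simplest algorithms for \eqref{P1} alternate a projected gradient step in $x$ with an ascent step in the multiplier of $Ax=b$, and never change their stepsizes.

For polyhedral $P$, Zhang and Luo \cite{ZL22} showed that one such algorithm, S-prox-ALM, reaches an $\epsilon$-stationary solution in $\mathcal{O}(1/\epsilon^2)$ iterations. Its stepsizes do not depend on $b$, and they depend on $f$ only through the Lipschitz constant of $\nabla f$. The proof rests on a \emph{global dual error bound}: for a strongly convex objective, the distance from a minimizer of the Lagrangian to the solution is at most a constant times its infeasibility.

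A remark in \cite{ZL22} presents constant stepsizes together with global error bounds as the way to the optimal rate. Yet the bound is used only once, to absorb one term in the descent estimate for one potential function. A better potential function, or a better algorithm, might be expected to do without it. We show that this does not happen.

\subsection{Related works}
S-prox-ALM was introduced in \cite{ZL20} for boxes and analyzed in \cite{ZL22} for polyhedra. Zhang, Pu and Luo \cite{ZPL} obtained the same rate for compact sets given by smooth convex inequalities, under Slater's condition and a constant rank condition. Zhu and Li \cite{ZhuLi} obtained it for a prox-linear variant with functional constraints, under piecewise linearity, strict complementarity and a linear independence condition. In each case the hypotheses serve to prove a dual error bound, and they are shown only to be sufficient. Under Slater's condition, a multi-loop method with a growing penalty needs $\tilde{\mathcal{O}}(1/\epsilon^{2.5})$ iterations \cite{LMX}.

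The polyhedral error bound is closely related to Yen's Lipschitz continuity theorem \cite{Yen}. Walkup and Wets \cite{WW} characterized polyhedra by the Lipschitz behavior of their sections, and exact formulas for Hoffman constants are given in \cite{PVZ}.

The negative results known to us each treat one algorithm. There are examples for the classical augmented Lagrangian method \cite{WYZ}, for three-block ADMM \cite{XW}, and for gradient descent-ascent \cite{Mourrat,Ha}. We borrow two ideas from unconstrained optimization. Lessard, Recht and Packard \cite{LRP} view a first-order method as a linear system in feedback with its oracle. Goujaud, Taylor and Dieuleveut \cite{GTD} prescribe a cycle built on roots of unity, read off the gradients that it requires, and interpolate them.

\subsection{Our contributions}
\begin{enumerate}
\item For every $A$ and every closed convex $P$, the global dual error bound holds if and only if some constant-stepsize method is free of cycles. In that case S-prox-ALM has complexity $\mathcal{O}(1/\epsilon^2)$. So no method in this class works on more pairs $(A,P)$ than S-prox-ALM does.
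\item One constant $\chi=\chi(A,P)$ controls the error bound for all strongly convex objectives, and the safe range of the smoothing stepsize ends at order $(\|A\|\chi)^{-2}$. For polyhedra we find the best constant in the error bound of \cite{ZL22}.
\item We give a single instance satisfying Slater's condition on which every constant-stepsize method fails from some starting point, even if it is tuned to the instance. In particular, the constant rank condition of \cite{ZPL} cannot simply be dropped.
\end{enumerate}

\noindent{\bf Remark.} Our class of methods (Definition~\ref{def:method}) allows arbitrary linear memory, with one gradient and one projection per iteration. It does not include adaptive or vanishing stepsizes, or inner loops. We prove that nonconvergent orbits exist, and we make no claim about their stability. Their infeasibility may be small, depending on the stepsizes.

\section{Preliminaries}
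\subsection{Notations}
\begin{enumerate}
\item Norms are Euclidean or spectral. $\Pi$ is the projection onto $P$, and $N_P(x)$ is the normal cone. $\Pi_T$ is the orthogonal projector onto a subspace $T$.
\item $\mathcal{J}$ is the set of Jacobians of $\Pi$ at its points of differentiability. Since $\Pi$ is nonexpansive and is the gradient of a convex function, it is differentiable almost everywhere, and each $J\in\mathcal{J}$ is symmetric with $0\preceq J\preceq I$.
\item A \emph{kernel} is a geometrically decaying real sequence $\mathsf{F}=(\mathsf{F}_0,\mathsf{F}_1,\dots)$. We write $(\mathsf{F}*v)^t=\sum_{j\ge0}\mathsf{F}_jv^{t-j}$ and $\hat{\mathsf{F}}(\theta)=\sum_{j\ge0}\mathsf{F}_je^{-ij\theta}$.
\end{enumerate}

\subsection{Assumptions and stationary solutions}
We fix a nonempty closed convex set $P$, a matrix $A\neq0$ and a number $L_f>0$. An \emph{instance} is a pair $(f,b)$ satisfying the following.
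\begin{assumption}
The gradient of $f$ is $L_f$-Lipschitz on $\R^n$, $b\in AP$, and $f\ge\underline f>-\infty$ on the feasible set of \eqref{P1}.
\end{assumption}
As in \cite{ZL22}, a pair $(x,y)$ with $x\in P$ is an \emph{$\epsilon$-stationary solution} if $\|Ax-b\|\le\epsilon$ and the set $\nabla f(x)+A^Ty+N_P(x)$ contains a vector of norm at most $\epsilon$.

\subsection{The global dual error bound}
Let $g:\R^n\to\R$ be $\gamma$-strongly convex with $L$-Lipschitz gradient, and let $b\in AP$. Put
\[
x(y)=\arg\min_{x\in P}\{g(x)+y^T(Ax-b)\},\qquad x^*=\arg\min_{x\in P,\ Ax=b}g(x).
\]
For $\kappa\ge1$, let $\sigma(\kappa)$ be the least $\sigma\ge0$ such that
\begin{equation}\label{EB}
\|x(y)-x^*\|\le\sigma\|Ax(y)-b\|
\end{equation}
for all $g$ with $L/\gamma\le\kappa$, all $b\in AP$ and all $y$. If there is none, let $\sigma(\kappa)=\infty$. We write
\[
\chi=\sigma(1).
\]
This constant involves only the objectives $\frac12\|x-z\|^2$, so it is a geometric property of $(A,P)$.

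\subsection{Primal-dual first order algorithms for \eqref{P1}}
Let $K(x,z;y)=f(x)+y^T(Ax-b)+\frac\rho2\|Ax-b\|^2+\frac p2\|x-z\|^2$. Starting from $x^0\in P$ and any $y^0,z^0$, S-prox-ALM \cite{ZL20,ZL22} iterates
\begin{equation}\label{SALM}
\begin{aligned}
y^{t+1}&=y^t+\alpha(Ax^t-b),\\
x^{t+1}&=\Pi\big(x^t-c\nabla_xK(x^t,z^t;y^{t+1})\big),\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t),
\end{aligned}
\end{equation}
where $p,\rho\ge0$, $c,\alpha>0$ and $0<\beta\le1$. We compare it with the following class.

\begin{definition}\label{def:method}
A \emph{constant-stepsize method} is a recursion
\begin{equation}\label{method}
\begin{aligned}
y^{t+1}&=y^t+(\kD*(Ax-b))^t,\qquad w^t=(\kW*x)^t,\\
x^{t+1}&=\Pi\big((\kX*x)^t-c\,(\kG*\nabla f(w))^t-c\,A^T(\kY*y)^{t+1}\big),
\end{aligned}
\end{equation}
where $c>0$, each of the kernels $\kW,\kX,\kG,\kY$ has sum $1$, and
\[
\alpha:=\sum_j\kD_j>0,\qquad k:=\frac1c\sum_j(j+1)\kX_j>0 .
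\]
An \emph{orbit} is a bounded solution $(x^t,y^t)_{t\in\mathbb{Z}}$. The method \emph{has a cycle} if, for some instance, it has a periodic orbit with $Ax^t\ne b$ for all $t$.
\end{definition}

The unit sums make the constant orbits exactly the KKT pairs. The numbers $1/k$ and $\alpha$ are the effective primal and dual stepsizes. Their signs say that the method descends in $x$ and ascends in $y$. The coefficients may depend on $A$, $P$ and $L_f$ in any way. The past of an orbit serves only to initialize the memory of the method.

S-prox-ALM belongs to this class. Along an orbit we have $z^t=\beta\sum_j(1-\beta)^jx^{t-j}\in P$, and \eqref{SALM} becomes \eqref{method} with $\kW=\kG=(1)$, $\kD=(\alpha)$ and
\[
\kY=\Big(1+\frac\rho\alpha,-\frac\rho\alpha\Big),\qquad
\kX_j=(1-cp)\mathbf{1}_{j=0}+cp\beta(1-\beta)^j,\qquad
k=\frac1c+\frac{p(1-\beta)}\beta .
\]
The class also contains the following methods and their combinations:
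\begin{itemize}
\item the linearized augmented Lagrangian method, with $\beta=1$;
\item primal-dual splitting \cite{Condat}, with $\kD=(2\alpha,-\alpha)$;
\item the optimistic gradient method \cite{MT}, with the same $\kD$, $\kG=(2,-1)$ and $\kY=(0,2,-1)$;
\item heavy-ball and Nesterov momentum $\mu\in[0,1)$, with $\kX=(1+\mu,-\mu)$ and with $\kW=(1)$ or $\kW=\kX$;
\item dual momentum, with $\kD_j$ proportional to $\mu^j$.
\end{itemize}

\subsection{Main results}
\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\chi<\infty$.
\item[{\rm(b)}] The global dual error bound holds: $\sigma(\kappa)<\infty$ for every $\kappa$.
\item[{\rm(c)}] For some choice of its parameters, S-prox-ALM finds an $\epsilon$-stationary solution within $\mathcal{O}(1/\epsilon^2)$ iterations, for every instance and every starting point.
\item[{\rm(d)}] Some constant-stepsize method has no cycle.
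\end{enumerate}
Moreover, $\chi\le\sigma(\kappa)\le\frac12\sqrt{\kappa+3}\,\chi$.
\end{theorem}

For the quantitative version we fix
\begin{equation}\label{par}
p=3L_f,\qquad\rho=0,\qquad c=\frac1{4L_f},\qquad\alpha=\frac{L_f}{4\|A\|^2}.
\end{equation}

\begin{theorem}\label{step}
Run S-prox-ALM with the parameters \eqref{par}.
\begin{enumerate}
\item If $\beta\le1/8$ and $\beta\|A\|^2\chi^2\le1/60$, it finds an $\epsilon$-stationary solution within $\lceil B/\epsilon^2\rceil$ iterations. Here $B=(\phi^0-\underline f)\max\{13L_f/\beta,\ 9\|A\|^2/L_f\}$, and $\phi^0$ is defined in \eqref{pot}.
\item If $\beta\|A\|^2\chi^2\ge160$, it has a cycle.
\end{enumerate}
\end{theorem}

In these two theorems the bad instance depends on the method, and $b$ may be close to the boundary of $AP$. The next theorem shows that failure does not depend on either feature.

\begin{theorem}\label{one}
There is a problem \eqref{P1} with $n=6$ and $m=2$ such that:
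\begin{enumerate}
\item $P$ is an intersection of three ellipsoids, some feasible point is interior to all three, and $f$ is $C^2$ with compact support;
\item every constant-stepsize method has an orbit on which $\|Ax^t-b\|$ is a positive constant.
\end{enumerate}
\end{theorem}

\section{Convergence Analysis}
This section proves Theorem~\ref{main}, apart from one proposition that is the subject of Section~\ref{sec:nec}.

\subsection{A potential function}
Let $d(y,z)$ be the minimum of $K(\cdot,z;y)$ over $P$, attained at $x(y,z)$. Let $M(z)$ be its minimum over the feasible set of \eqref{P1}, attained at $\bar x(z)$. We use the potential function of \cite{ZL20,ZL22},
\begin{equation}\label{pot}
\phi^t=K(x^t,z^t;y^t)-2d(y^t,z^t)+2M(z^t).
\end{equation}
Since $K\ge d$ on $P$ and $M\ge d$, we have $\phi^t\ge M(z^t)\ge\underline f$.

\begin{lemma}\label{descent}
Assume \eqref{par}, $\beta\le1/8$ and $\beta\|A\|^2\sigma(2)^2\le1/48$. Then
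\[
\phi^t-\phi^{t+1}\ge L_f\|x^{t+1}-x^t\|^2+\frac\alpha2\|Ax(y^{t+1},z^t)-b\|^2+\frac{p\beta}4\|x^{t+1}-z^t\|^2 .
\]
\end{lemma}
Up to constants this is the descent estimate of \cite{ZL22}. We need the constants, so a proof is given in Appendix~\ref{app}.

\subsection{The global error bound}
The proof in \cite{ZL22} cuts a segment of right-hand sides into pieces with a common active set. A general convex set has no active sets, so we work with the infinitesimal condition
\begin{equation}\label{inf}
\|JA^Ty\|\le\chi_0\|AJA^Ty\|\qquad\mbox{for all }J\in\mathcal{J},\ y\in\R^m .
\end{equation}
If $\chi<\infty$, then \eqref{inf} holds with $\chi_0=\chi$. Indeed, for $g=\frac12\|\cdot-u\|^2$ and $b=A\Pi(u)$ we have $x^*=\Pi(u)$ and $x(y)=\Pi(u-A^Ty)$, and we can differentiate \eqref{EB} at $y=0$. The next lemma is the converse.

\begin{lemma}\label{transfer}
If \eqref{inf} holds, then $\sigma(\kappa)\le\frac12\sqrt{\kappa+3}\,\chi_0$ for all $\kappa\ge1$.
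\end{lemma}
\begin{proof}
Let $\sigma=\frac12\sqrt{\kappa+3}\,\chi_0$. It suffices to show that
\begin{equation}\label{two}
\|x(y)-x(y')\|\le\sigma\|Ax(y)-Ax(y')\|\qquad\mbox{for all }y,y'.
\end{equation}
Indeed, the minimizer $x_j$ of $g+\frac j2\|A\cdot-b\|^2$ over $P$ equals $x(y')$ for $y'=j(Ax_j-b)$, and $x_j\to x^*$ as $j\to\infty$. Scaling $g$ only rescales $y$. Mollifying $g$ preserves $\gamma$ and $L$ and changes $x(y)$ arbitrarily little. So we may assume that $g$ is $C^2$ with $I\preceq\nabla^2g\preceq\kappa I$.

Fix $j>0$ and define two Lipschitz maps,
\begin{align*}
\Phi(q)&=\arg\min_{x\in P}\big\{g(x)+\tfrac j2\|Ax\|^2-q^Tx\big\},\\
\Theta(u)&=u-\Pi(u)+\nabla g(\Pi(u))+jA^TA\,\Pi(u).
\end{align*}
The optimality conditions show that $\Theta$ is onto and that $\Phi\circ\Theta=\Pi$. Lipschitz maps of $\R^n$ preserve null sets. Hence, for almost every $q$, $\Phi$ is differentiable at $q$ and $q=\Theta(u)$ with $\Pi$ differentiable at $u$.

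At such a point let $J=\Pi'(u)$ and $H=\nabla^2g(\Pi(u))$. The matrix $\Theta'(u)=I-J+(H+jA^TA)J$ is invertible: if $\Theta'(u)\xi=0$, the inner product with $J\xi$ gives $J\xi=0$, and then $\xi=0$. By the chain rule, for each $r\in\R^m$ the vector $v=j\Phi'(q)A^Tr$ satisfies
\begin{equation}\label{lin}
v=J\xi,\qquad(I-J)\xi+Hv=jA^T(r-Av)
\end{equation}
for some $\xi$. The inner product with $v$ gives $(Av)^T(r-Av)\ge0$, so $\|Av\|\le\|r\|$.

Let $(\xi_0,v_0)$ solve \eqref{lin} with $I$ in place of $H$. Then $\xi_0=jA^T(r-Av_0)$, so \eqref{inf} gives $\|v_0\|\le\chi_0\|Av_0\|\le\chi_0\|r\|$. Subtract the two systems and take the inner product with $\delta=v-v_0=J(\xi-\xi_0)$. This gives $\delta^T(Hv-v_0)\le0$. Since $\|H-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$, we obtain
\[
\|\delta\|^2\le-\delta^T(H-I)v\le\frac{\kappa-1}2\big(\|\delta\|\|v\|-\delta^Tv\big).
\]
If $\kappa=1$, then $v=v_0$. Otherwise
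\[
\|v_0\|^2=\|v-\delta\|^2\ge\|v\|^2-2\|\delta\|\|v\|+\frac{\kappa+3}{\kappa-1}\|\delta\|^2\ge\frac4{\kappa+3}\|v\|^2 .
\]
In both cases $\|v\|\le\sigma\|r\|$.

By Fubini's theorem and continuity, $\|\Phi(q+jA^Tr)-\Phi(q)\|\le\sigma\|r\|$ for all $q$ and $r$. Finally, $x(y)=\Phi\big(jA^T(Ax(y)-y/j)\big)$, so
\[
\|x(y)-x(y')\|\le\sigma\|Ax(y)-Ax(y')-(y-y')/j\| .
\]
Letting $j\to\infty$ proves \eqref{two}.
\end{proof}

\noindent{\bf Remark.} Condition \eqref{inf} can hold for curved sets. Let $P=\{X=X^T:0\preceq X\preceq I\}$ and let $A$ be the trace. The matrix $\Pi(U-yI)-\Pi(U)$ is semidefinite, so its Frobenius norm is at most the modulus of its trace. Hence $\chi\le1$.

\medskip
The following proposition is the key to Theorem~\ref{main}.

\begin{proposition}\label{key}
If some constant-stepsize method has no cycle, then \eqref{inf} holds for some $\chi_0<\infty$.
\end{proposition}

\subsection{Convergence proof}
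\begin{proof}[Proof of Theorem~\ref{step}, part 1]
By Lemma~\ref{transfer}, $\sigma(2)^2\le\frac54\chi^2$, so Lemma~\ref{descent} applies. Let $\Delta x=x^{t+1}-x^t$. By the projection step and $1/c-p=L_f$, the vector
\[
v=\nabla f(x^{t+1})-\nabla f(x^t)-L_f\Delta x-p(x^{t+1}-z^t)
\]
lies in $\nabla f(x^{t+1})+A^Ty^{t+1}+N_P(x^{t+1})$. Using \eqref{contr} for the second estimate, we have
\[
\|v\|\le2L_f\|\Delta x\|+p\|x^{t+1}-z^t\|,\qquad
\|Ax^{t+1}-b\|\le\|Ax(y^{t+1},z^t)-b\|+\|A\|\|\Delta x\| .
\]
Lemma~\ref{descent} and the Cauchy--Schwarz inequality give
\[
\|v\|^2\le\Big(4+\frac{12}\beta\Big)L_f(\phi^t-\phi^{t+1}),\qquad
\|Ax^{t+1}-b\|^2\le\frac{9\|A\|^2}{L_f}(\phi^t-\phi^{t+1}).
\]
Here $4+12/\beta\le13/\beta$, and the differences $\phi^t-\phi^{t+1}$ sum to at most $\phi^0-\underline f$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly $\chi\le\sigma(\kappa)$. Lemma~\ref{transfer} with $\chi_0=\chi$ gives the upper bound on $\sigma(\kappa)$, so (a) and (b) are equivalent. Part 1 of Theorem~\ref{step} shows that (a) implies (c). On a cycle, $\|Ax^t-b\|$ is bounded away from zero, so (c) implies (d). Proposition~\ref{key} and Lemma~\ref{transfer} show that (d) implies (a).
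\end{proof}

\section{Necessity of the Global Error Bound}\label{sec:nec}
Fix a constant-stepsize method and a matrix $J=\Pi'(\bar u)\in\mathcal{J}$. Define
\[
T=\operatorname{range}J,\qquad Q=(J|_T)^{-1}-I,\qquad V=T\cap\ker A,\qquad V'=T\cap V^\perp .
\]
The operator $Q:T\to T$ is symmetric and positive semidefinite.

We first describe the idea. Near $\Pi(\bar u)$, the set $P$ acts like the subspace $T$ with curvature $Q$. Rescaling the normal vector replaces $Q$ by any multiple $\tau Q$. Condition \eqref{inf} can be violated in two ways: $A$ has a small positive singular value on $T$, or $Q$ couples $V$ strongly to $V'$. In each case we find a slow undamped oscillation of the linearized method. We then move it onto $P$ at a small scale, and absorb the linearization error into $f$ and $b$.

\subsection{The proof of Proposition~\ref{key}}
The projection step in \eqref{method} says that $x^{t+1}\in P$ and
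\begin{equation}\label{bal}
(\kG*q)^t+\nu^{t+1}+\frac1c\big(x^{t+1}-(\kX*x)^t\big)+A^T(\kY*y)^{t+1}=0,
\end{equation}
where $q^t=\nabla f(w^t)$ and $\nu^{t+1}\in N_P(x^{t+1})$. We will prescribe $x$ and $\nu$ and solve for $q$.

The function $\hat\kG$ is analytic and $\hat\kG(0)=1$, so it has finitely many zeros $\theta$ in $[0,2\pi)$. Let $N_0\ge1$ be a common denominator of the rational numbers among the corresponding $\theta/2\pi$. Call $N\ge3$ \emph{admissible} if $N\equiv1\pmod{N_0}$. For such $N$, convolution with $\kG$ is invertible on $N$-periodic sequences.

A \emph{pattern} is a pair $(x,\nu)$ of $N$-periodic sequences in $\R^n$, with $N$ admissible. It determines the following objects, each linearly:
\begin{itemize}
\item the mean $b$ of $Ax^t$ over a period;
\item the sequence $w=\kW*x$;
\item the periodic sequence $y$ of mean zero that solves the first equation of \eqref{method};
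\item the periodic sequence $q$ that solves \eqref{bal}.
\end{itemize}
The pattern is \emph{good} if $Ax^t\ne b$ for all $t$, the points $w^0,\dots,w^{N-1}$ are distinct, and $q^t=\nabla f(w^t)$ for some $f$ whose gradient has Lipschitz constant less than $L_f/2$.

\begin{lemma}\label{plant}
Suppose that, for some $\tau\ge0$, a good pattern satisfies $x^t\in T$ and $\nu^t-\tau Qx^t\in T^\perp$ for all $t$. Then the method has a cycle.
\end{lemma}
\begin{proof}
The good patterns of period $N$ form an open set. To see this, fix smooth functions $\psi_t$ with disjoint compact supports and with $\psi_t=1$ near $w^t$. For nearby data $(\tilde w^t,\tilde q^t)$, add
\[
\sum_{t=0}^{N-1}\psi_t(x)\,\big(\tilde q^t-\nabla f(\tilde w^t)\big)^Tx
\]
to $f$. The new function has gradient $\tilde q^t$ at $\tilde w^t$, and the added term has a uniformly small Hessian.

Goodness is also preserved by $(x,\nu)\mapsto(\bar x+\delta x,\bar\nu+\delta\nu)$, for constant vectors $\bar x,\bar\nu$ and $\delta>0$. This map changes $(w,q)$ to $(\bar x+\delta w,\ \delta q-\bar\nu)$, and we can replace $f$ by $\delta^2f((x-\bar x)/\delta)-\bar\nu^Tx$.

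By openness we may assume $\tau>0$. Put $u^t=\bar u+\delta(x^t+\nu^t/\tau)$. Since $J(x^t+\nu^t/\tau)=J(I+Q)x^t=x^t$, as $\delta\downarrow0$ we have
\[
\tilde x^t:=\Pi(u^t)=\Pi(\bar u)+\delta x^t+o(\delta),\qquad
\tilde\nu^t:=\tau(u^t-\tilde x^t)=\tau(\bar u-\Pi(\bar u))+\delta\nu^t+o(\delta).
\]
So $(\tilde x,\tilde\nu)$ is good for small $\delta$. It also satisfies $\tilde x^t\in P$ and $\tilde\nu^t\in N_P(\tilde x^t)$. It is therefore a periodic orbit for its own $f$ and $b$, and $b\in AP$ by convexity.

Finally, add $\frac{L_f}4\dist(\cdot,\mathcal{B})^2$ to $f$, where $\mathcal{B}$ is a ball containing all the points $\tilde w^t$. The orbit is unchanged. The new objective is coercive and has an $L_f$-Lipschitz gradient.
\end{proof}

We apply the lemma to sinusoids. Let $\theta=2\pi/N$, $x^t=\re(e^{it\theta}\xi)$ and $\nu^t=\re(e^{it\theta}\zeta)$, where $\xi,\zeta\in\C^n$ and $\hat\kW(\theta)\ne0$. Then $b=0$, and \eqref{bal} gives
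\begin{equation}\label{freq}
w^t=\re\big(e^{it\theta}\hat\kW\xi\big),\qquad
q^t=-\re\big(e^{it\theta}\hat\kW\,(a_0\zeta+a_1\xi+a_2A^TA\xi)\big).
\end{equation}
All transforms here are evaluated at $\theta$, and
\[
a_0=\frac{e^{i\theta}}{\hat\kG\hat\kW},\qquad
a_1=\frac{e^{i\theta}-\hat\kX}{c\,\hat\kG\hat\kW},\qquad
a_2=\frac{e^{i\theta}\,\hat\kY\hat\kD}{(e^{i\theta}-1)\hat\kG\hat\kW}.
\]
The functions $a_0$, $a_1$ and $1/a_2$ are analytic near $\theta=0$. For some real $\ell$,
\begin{equation}\label{exp}
a_0=1+i\ell\theta+O(\theta^2),\qquad a_1=ik\theta+O(\theta^2),\qquad\frac1{a_2}=\frac{i\theta}\alpha+O(\theta^2).
\end{equation}

The next lemma treats a small singular value.

\begin{lemma}\label{flat}
Let $s$ be a positive singular value of $A|_T$, and let $\Lambda=a_1+s^2a_2$. Suppose that $N$ is admissible and that $\theta=2\pi/N$ satisfies $\hat\kW(\theta)\ne0$ and
\begin{equation}\label{crit}
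|\re\Lambda(\theta)|+\frac4\theta|\im\Lambda(\theta)|<\frac{L_f}2 .
\end{equation}
Then the method has a cycle. Such an $N$ exists whenever $s<s_0$, where $s_0>0$ depends only on the method and on $L_f$.
\end{lemma}
\begin{proof}
Take a unit vector $e\in T$ with $\Pi_TA^TAe=s^2e$. Let $\xi=e^{i\varphi}e/\hat\kW$ and $\zeta=-(a_2/a_0)\Pi_{T^\perp}A^TA\xi$. With $\varphi_t=t\theta+\varphi$, \eqref{freq} becomes
\[
w^t=(\cos\varphi_t)\,e,\qquad q^t=(-\re\Lambda\,\cos\varphi_t+\im\Lambda\,\sin\varphi_t)\,e .
\]
Choose $\varphi=\theta/4$. For $0\le t<t'<N$, the number $(\varphi_t+\varphi_{t'})/2$ is an odd multiple of $\theta/4=\pi/(2N)$, so its distance from $\pi\mathbb{Z}$ is at least $\theta/4$. Hence $\cos\varphi_t\ne\cos\varphi_{t'}$, and
\[
\left|\frac{\sin\varphi_t-\sin\varphi_{t'}}{\cos\varphi_t-\cos\varphi_{t'}}\right|
=\left|\cot\frac{\varphi_t+\varphi_{t'}}2\right|\le\frac4\theta .
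\]
By \eqref{crit}, $\|q^t-q^{t'}\|<\frac{L_f}2\|w^t-w^{t'}\|$. A small change of $\varphi$ keeps these strict inequalities and makes every $Ax^t$ nonzero.

Let $F'$ be the piecewise linear function through the points $(e^Tw^t,e^Tq^t)$, extended by constants. The function $f(x)=F(e^Tx)$ shows that the pattern is good. Lemma~\ref{plant} applies with $\tau=0$.

For the last claim let $\theta_0=s\sqrt{\alpha/k}$, and choose an admissible $N$ within $N_0$ of $2\pi/\theta_0$. As $s\to0$ we have $\theta=\theta_0+O(s^2)$. By \eqref{exp},
\[
\Lambda(\theta)=i(k\theta-\alpha s^2/\theta)+O(s^2)=O(s^2).
\]
So the left side of \eqref{crit} is $O(s)$.
\end{proof}

We turn to the curvature. The map $\Pi_TA^T$ is a bijection from $AT$ onto $V'$. For a unit vector $e\in V$, define $\mu\in AT$ and $h>0$ by
\begin{equation}\label{muh}
\Pi_TA^T\mu=-\Pi_{V'}Qe,\qquad h=\|\Pi_V(I+Q)e\| .
\end{equation}

\begin{lemma}\label{curved}
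Let $\Gamma=9\alpha(k+|\ell|L_f/3)/L_f^2$. If $\|\mu\|^2>\Gamma h^2$ for some unit vector $e\in V$, then the method has a cycle.
\end{lemma}
\begin{proof}
Since $e^TQe\ge0$, we have $\|\Pi_VQe\|<h$. Choose a symmetric $H:V\to V$ with $He=-\Pi_VQe$ and $\|H\|=\|\Pi_VQe\|$; a multiple of a reflection will do. Add a suitable small multiple of the projector onto $V\cap e^\perp$. Then $\|H\|\le h$, and the kernel of $(\Pi_VQ+H)|_V$ is exactly $\R e$. Extend $H$ by zero on $V^\perp$. By \eqref{muh},
\begin{equation}\label{QH}
(Q+H)e=-\Pi_TA^T\mu .
\end{equation}

For $\tau>0$ and small $\theta$, consider the square system
\begin{equation}\label{sys}
\tau(a_0Q+H)\xi+(a_1-\eta)\xi+\Pi_TA^T\lambda=0,\qquad A\xi=\frac\lambda{a_2},\qquad e^T\xi=1 .
\end{equation}
The unknowns are $\eta\in\C$ and vectors $\xi,\lambda$ in the complexifications of $T$ and $AT$. At $\theta=0$, \eqref{QH} gives the solution $(\xi,\lambda,\eta)=(e,\tau\mu,0)$.

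The Jacobian of the system is invertible at this solution. Indeed, a null vector $(\dot\xi,\dot\lambda,\dot\eta)$ has $A\dot\xi=0$, $e^T\dot\xi=0$ and $\tau(\Pi_VQ+H)\dot\xi=\dot\eta e$. Multiplying by $e^T$ gives $\dot\eta=0$. Hence $\dot\xi=0$, and then $\dot\lambda=0$. By the implicit function theorem, the solution continues smoothly to small $\theta$, uniformly for $\tau$ in any compact subinterval of $(0,\infty)$.

Differentiate \eqref{sys} in $\theta$ at $0$, using \eqref{exp}. The second equation gives $A\xi'=i\tau\mu/\alpha$. By \eqref{QH}, $e^T(Q+H)\xi'=-\mu^TA\xi'=-i\tau\|\mu\|^2/\alpha$. Multiplying the derivative of the first equation by $e^T$, we find
\[
\eta=i\theta\Big(k+\ell\tau\,e^TQe-\frac{\tau^2\|\mu\|^2}\alpha\Big)+O(\theta^2).
\]
At $\tau_1=L_f/(3h)$ the expression in parentheses is negative, by the hypothesis and because $0\le e^TQe\le h$. At a small $\tau_0>0$ it is positive. So, for $\theta=2\pi/N$ with $N$ large and admissible, there is a $\tau\in(\tau_0,\tau_1)$ for which $\eta$ is real.

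Put $\zeta=\tau Q\xi-\Pi_{T^\perp}A^T\lambda/a_0$. By \eqref{sys},
\[
a_0\zeta+a_1\xi+a_2A^TA\xi=-(\tau H-\eta I)\xi,
\]
so \eqref{freq} gives $q^t=(\tau H-\eta I)w^t$. The matrix $\tau H-\eta I$ is real and symmetric, and its norm is at most $L_f/3+O(\theta)<L_f/2$. We take for $f$ the quadratic form with this Hessian.

Since $\mu\ne0$, we have $A\xi=\lambda/a_2\neq0$ for large $N$. Multiply $\xi$ and $\zeta$ by $e^{i\varphi}$. For all but finitely many $\varphi\in[0,2\pi)$, the points $w^0,\dots,w^{N-1}$ are distinct and every $Ax^t$ is nonzero. The pattern is then good, and Lemma~\ref{plant} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Suppose that the method has no cycle. Let $J\in\mathcal{J}$ and $x=JA^Ty$. Write $x=v+v'$ with $v\in V$ and $v'\in V'$. By Lemma~\ref{flat}, all positive singular values of $A|_T$ are at least $s_0$. Thus $\|v'\|\le\|Ax\|/s_0$.

Suppose that $v\ne0$. The operator $\Pi_V(I+Q)|_V$ is invertible, so there is a unit vector $e\in V$ with $\Pi_V(I+Q)e=hv/\|v\|$, where $h$ is as in \eqref{muh}. The vector $(I+Q)x=\Pi_TA^Ty$ is orthogonal to $V$. Therefore
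\[
0=e^T(I+Q)x=h\|v\|+e^TQv'=h\|v\|-\mu^TAx .
\]
By Lemma~\ref{curved}, $\|v\|^2\le\Gamma\|Ax\|^2$. Hence \eqref{inf} holds with
\begin{equation}\label{chi0}
\chi_0^2=s_0^{-2}+\Gamma,
\end{equation}
and this number does not depend on $J$.
\end{proof}

\subsection{Stepsize estimate}
\begin{proof}[Proof of Theorem~\ref{step}, part 2]
For S-prox-ALM with the parameters \eqref{par}, every $N\ge3$ is admissible. We have $\ell=1$, $k=L_f+3L_f/\beta\in[3L_f/\beta,\,4L_f/\beta]$, and
\[
a_1=(e^{i\theta}-1)\Big(\frac1c+\frac{p(1-\beta)}{e^{i\theta}-1+\beta}\Big),\qquad
a_2=\frac\alpha2-\frac{i\alpha}2\cot\frac\theta2 .
\]
It follows that $\Gamma\le9.75/(\beta\|A\|^2)$. We claim that Lemma~\ref{flat} holds with $s_0^2=\beta\|A\|^2/150$. Given the claim, if there is no cycle, then \eqref{chi0} and Lemma~\ref{transfer} yield $\beta\|A\|^2\chi^2\le159.75$, which proves the theorem.

To prove the claim, note that $\beta^2\le|e^{i\theta}-1+\beta|^2\le\beta^2+\theta^2$, and that
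\[
\im a_1=\sin\theta\Big(\frac1c+\frac{p(1-\beta)\beta}{|e^{i\theta}-1+\beta|^2}\Big),\qquad
a_1'=ie^{i\theta}\Big(\frac1c+\frac{p(1-\beta)\beta}{(e^{i\theta}-1+\beta)^2}\Big).
\]
So $|a_1'|\le k$ everywhere, and $\frac k2\sin\theta\le\im a_1\le k\sin\theta$ for $0<\theta\le\beta$.

Let $s<s_0$ and $\theta_0=s\sqrt{\alpha/k}$. Then $\alpha s^2\le\beta L_f/600$, $2\theta_0\le\beta$ and $k\theta_0\le L_f/\sqrt{150}$. The function
\[
\im\Lambda=\im a_1-\tfrac12k\theta_0^2\cot(\theta/2)
\]
tends to $-\infty$ as $\theta\downarrow0$. At $2\theta_0$ it is at least $\frac k2(\sin2\theta_0-\theta_0)>0$. So it has a zero $\theta_*\in(0,2\theta_0)$. The bound $\im a_1(\theta_*)\le k\sin\theta_*$ gives $4\sin^2(\theta_*/2)\ge\theta_0^2$. Hence $|\im\Lambda'|\le2k$ on $[\theta_*,\pi]$.

Take $N=\lfloor2\pi/\theta_*\rfloor\ge6$ and $\theta=2\pi/N$. Then $0\le\theta-\theta_*\le\theta^2/(2\pi)$ and $\theta\le\frac73\theta_0$. Thus $|\im\Lambda(\theta)|\le k\theta^2/\pi$ and $|\re\Lambda(\theta)|\le k\theta+\alpha s^2/2$. The left side of \eqref{crit} is at most
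\[
\Big(1+\frac4\pi\Big)k\theta+\frac{\alpha s^2}2\le\frac{6L_f}{\sqrt{150}}+\frac{L_f}{1200}<\frac{L_f}2 .\qedhere
\]
\end{proof}

\subsection{The best constant for polyhedra}
The constant in \cite[Theorem 4.1]{ZL22} is $\sqrt2(\bar\theta L^2+1)/\gamma$, where $\bar\theta$ is a Hoffman constant. It grows at least linearly in $\kappa=L/\gamma$. The best constant grows at most like $\sqrt\kappa$.

\begin{proposition}\label{poly}
Let $P$ be a polyhedron. For a face $F$, let $T_F$ be the subspace parallel to its affine hull. If $AT_F\ne\{0\}$, let $s_F$ be the least positive singular value of $A|_{T_F}$. Then
\[
\sigma(\kappa)=\max_{F:\ AT_F\neq\{0\}}\frac{\omega_F}{s_F},\qquad
\omega_F=\begin{cases}1&\mbox{if }T_F\cap\ker A=\{0\},\\[2pt]\dfrac{\kappa+1}{2\sqrt\kappa}&\mbox{otherwise,}\end{cases}
\]
where an empty maximum is $0$.
\end{proposition}
\begin{proof}
For almost every $u$ we have $\Pi'(u)=\Pi_T$, with $T=T_F$ for some face $F$. So in the proof of Lemma~\ref{transfer} it suffices to bound the solution $v$ of \eqref{lin} for these Jacobians. It satisfies $v\in T$, $Hv\perp V$ and $\|Av\|\le\|r\|$. If $AT=\{0\}$, then $V=T$ and $v=0$. Otherwise $v'=\Pi_{V'}v$ satisfies $\|v'\|\le\|r\|/s_F$, and $v=v'$ if $V=\{0\}$. In general, $(H-I)(\kappa I-H)\succeq0$ gives Kantorovich's inequality
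\[
2\sqrt\kappa\,\|v\|\|Hv\|\le\|Hv\|^2+\kappa\|v\|^2\le(\kappa+1)v^THv .
\]
Since $v^THv=(v')^THv\le\|v'\|\|Hv\|$, we get $\|v\|\le\omega_F\|r\|/s_F$. This is the upper bound.

For the lower bound, fix $F$ and let $e\in T=T_F$ be a unit singular vector for $s_F$. If $V=\{0\}$, take $H=I$ and $v=e$. Otherwise, work in the plane spanned by $e$ and a nonzero vector of $V$. Take $H=\operatorname{diag}(1,\kappa)$ and $v=(\sqrt\kappa,1)$, in orthonormal coordinates chosen so that $Hv$ is parallel to $e$. Let $H=I$ on the orthogonal complement of the plane. In both cases $Hv\perp V$ and $\|v\|=\omega_F\|Av\|/s_F$. Since $V^\perp=T^\perp+\operatorname{range}A^T$, there is a $y$ with $Hv+A^Ty\in T^\perp$.

Choose $\bar x$ in the relative interior of $F$, and $\bar\nu$ in the relative interior of $N_P(\bar x)$. This cone spans $T^\perp$. For $g(x)=\frac12(x-\bar x)^TH(x-\bar x)-\bar\nu^Tx$ and $b=A\bar x$, we have $x^*=\bar x$ and $x(\delta y)=\bar x+\delta v$ for small $\delta>0$. So the ratio $\omega_F/s_F$ is attained.
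\end{proof}

\begin{corollary}
The statements of Theorem~\ref{main} hold for every matrix $A$ if and only if $P$ is a polyhedron.
\end{corollary}
\begin{proof}
Polyhedra have $\chi<\infty$ by Proposition~\ref{poly}. Conversely, apply \eqref{EB} with $y=0$ and $g=\frac12\|\cdot-x\|^2$ for $x\in P$. It shows that the section $\{x\in P:Ax=b\}$ is a $\chi$-Lipschitz function of $b\in AP$ in the Hausdorff distance. By the theorem of Walkup and Wets \cite{WW}, a closed convex set whose sections are Lipschitz in this sense for every $A$ is a polyhedron.
\end{proof}

\section{One Instance for All Methods}
We now prove Theorem~\ref{one}. The set below has a ridge along which $A$ has a singular value of order $s$, where $s$ is one of the coordinates. The objective sustains a rotation on this ridge at infinitely many scales $s\downarrow0$. Each method fails at all sufficiently small ones among these scales.

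Identify $\R^6$ with the points $x=(x_1,x_2,s,h)\in\C\times\C\times\R\times\R$. Let $Ax=x_1$, $b=0$ and
\[
P=\big\{x:\ \|x\|^2+\re\big(\bar\zeta(x_1-sx_2)\big)\le1\ \mbox{ for the three roots of }\zeta^3=1\big\}.
\]
Each of the three quadratic functions is strongly convex, and $0$ is strictly feasible. Summing the three inequalities shows that $P$ lies in the unit ball. On the ball of radius $2$ let
\[
f(x)=s(1-\|x\|^2)+E(x_2,s),\qquad
E=\begin{cases}s^4(\sin\log s-re^{-r})\ \mbox{ with }r=|x_2|^2/s^3,&s>0,\\0,&s\le0.\end{cases}
\]
Outside this ball, multiply the same formula by a smooth cutoff. The function $v\mapsto|v|^2e^{-|v|^2}$ and its derivatives decay rapidly. So each derivative of $E$ in $x_2$ costs a factor $O(s^{-3/2})$, and each derivative in $s$ costs a factor $O(s^{-1})$. All derivatives of order at most two are therefore $O(s)$ uniformly as $s\downarrow0$, and $f$ is $C^2$. For $s>0$,
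\[
\nabla_{x_2}E=2s(r-1)e^{-r}x_2,\qquad
\partial_sE=s^3\big(4\sin\log s+\cos\log s-(r+3r^2)e^{-r}\big).
\]

If $\|x\|=1$, $x_1=sx_2$ and $s>0$, then all three constraints are active. The convex hull of the cube roots of unity contains the disk of radius $1/2$. Taking nonnegative multipliers with sum $s$, we obtain
\begin{equation}\label{normal}
2sx+\big(\mu,\ -s\mu,\ -\re(\bar\mu x_2),\ 0\big)\in N_P(x)\qquad\mbox{for all }\mu\in\C\mbox{ with }|\mu|\le s/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{one}]
Part 1 has been checked above. For part 2, fix a method. We look for an orbit
\[
x^t=\big(sRe^{it\theta},\ Re^{it\theta},\ s,\ h\big),\qquad h=\sqrt{1-s^2-(1+s^2)R^2},
\]
with $s,R,\theta>0$ small. Let $\nu^t$ be the vector in \eqref{normal} at $x^t$, with $\mu e^{it\theta}$ in place of $\mu$. A kernel $\mathsf{F}$ acts on the sequence $e^{it\theta}$ as multiplication by $\hat{\mathsf{F}}(\theta)$. So $y^t=\hat\kD\,sRe^{it\theta}/(e^{i\theta}-1)$ solves the dual recursion. At every $w^t$, the variable $r$ has the value $r=|\hat\kW|^2R^2/s^3$.

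It remains to solve \eqref{bal}. Its $h$-component reads $-2sh+2sh=0$. Put $a_3=a_1+2s(a_0-1)$. The $x_1$-component holds if we set
\[
\mu=-sR\,(a_2+a_3)/a_0 .
\]
The $x_2$-component and the $s$-component then become
\begin{align}
2s(r-1)e^{-r}+(1+s^2)a_3+s^2a_2&=0,\label{eqA}\\
\partial_sE+(1-|\hat\kW|^2)(1+s^2)R^2-R\re\mu&=0.\label{eqB}
\end{align}

Write $\theta=s\vartheta$ and take $(\vartheta,r,s)$ as the unknowns, so that $R=\sqrt{rs^3}/|\hat\kW|$. For a large integer $j$, let them range over the box
\[
\tfrac12\sqrt{\alpha/k}\le\vartheta\le2\sqrt{\alpha/k},\qquad\tfrac12\le r\le2,\qquad|\log s+2\pi j|\le\tfrac\pi2 .
\]
On this box, \eqref{exp} gives $a_3=iks\vartheta+O(s^2)$ and $sa_2=-i\alpha/\vartheta+O(s)$. Hence $\mu=R(i\alpha/\vartheta+O(s))$, while $R^2=O(s^3)$. In particular $|\mu|=O(s^{3/2})$, so $|\mu|\le s/2$ for large $j$, as \eqref{normal} requires. The last two terms of \eqref{eqB} are $O(s^4)$.

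Divide \eqref{eqA} by $s$ and \eqref{eqB} by $s^3$. We obtain three real equations whose left sides are continuous on the box:
\begin{align*}
k\vartheta-\alpha/\vartheta+O(s)&=0,\\
2(r-1)e^{-r}+O(s)&=0,\\
4\sin\log s+\cos\log s-(r+3r^2)e^{-r}+O(s)&=0.
\end{align*}
Note that $0\le(r+3r^2)e^{-r}\le e^{-1}+12e^{-2}<2$. For large $j$, the three left sides are therefore negative on the lower faces of the box in $\vartheta$, $r$ and $s$ respectively, and positive on the upper faces. The Poincar\'e--Miranda theorem \cite{Kulpa} states that continuous functions with this sign pattern have a common zero. Such a zero gives an orbit with $\|Ax^t-b\|=sR>0$ for all $t$.
\end{proof}

\noindent{\bf Remark.} This problem satisfies every hypothesis of \cite[Theorem 1]{ZPL} except the constant rank condition, and the conclusion of that theorem fails for every choice of parameters.

\appendix
\section{Proof of Lemma~\ref{descent}}\label{app}
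We follow \cite{ZL20,ZL22}. Drop the index $t$ and write $x^+,y^+,z^+$ for the next iterate. Put
\[
\Delta x=x^+-x,\quad\Delta z=z^+-z,\quad\tilde x=x(y^+,z),\quad\bar x=\bar x(z),\quad r=A\tilde x-b .
\]
Under \eqref{par}, $K$ is $2L_f$-strongly convex in $x$ and has a $4L_f$-Lipschitz gradient. The projected gradient step is thus a contraction with factor $1/2$ and fixed point $\tilde x$. Hence
\begin{equation}\label{contr}
\|x-\tilde x\|\le2\|\Delta x\|,\qquad\|x^+-\tilde x\|\le\|\Delta x\| .
\end{equation}
Adding the changes of $K$ in the three updates gives
\[
K(x,z;y)-K(x^+,z^+;y^+)\ge-\alpha\|Ax-b\|^2+2L_f\|\Delta x\|^2+\Big(\frac p\beta-\frac p2\Big)\|\Delta z\|^2 .
\]
From $d(y,z)\le K(\tilde x,z;y)$ we get $d(y^+,z)-d(y,z)\ge\alpha(Ax-b)^Tr$.

For every $u$ we have $K(u,z^+;y^+)=K(u,z;y^+)+p\Delta z^T(z-u)+\frac p2\|\Delta z\|^2$. First evaluate this at $u=\bar x$. Then minimize it over $P$, using $K(u,z;y^+)\ge d(y^+,z)+L_f\|u-\tilde x\|^2$. This gives
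\begin{align*}
M(z^+)-M(z)&\le p\Delta z^T(z-\bar x)+\tfrac p2\|\Delta z\|^2,\\
d(y^+,z^+)-d(y^+,z)&\ge p\Delta z^T(z-\tilde x)+\tfrac p2\|\Delta z\|^2-\tfrac{3p}4\|\Delta z\|^2 .
\end{align*}
Combining the four estimates and completing the square, we obtain
\[
\phi^t-\phi^{t+1}\ge2L_f\|\Delta x\|^2-\alpha\|A(x-\tilde x)\|^2+\alpha\|r\|^2+\Big(\frac p\beta-2p\Big)\|\Delta z\|^2-2p\|\Delta z\|\|\tilde x-\bar x\| .
\]
By \eqref{contr}, $\alpha\|A(x-\tilde x)\|^2\le L_f\|\Delta x\|^2$. Since $\beta\le1/8$, we have $2p\le p/(4\beta)$. By \eqref{EB} and the hypothesis on $\beta$,
\[
2p\|\Delta z\|\|\tilde x-\bar x\|\le\frac p{2\beta}\|\Delta z\|^2+2p\beta\,\sigma(2)^2\|r\|^2\le\frac p{2\beta}\|\Delta z\|^2+\frac\alpha2\|r\|^2 .
\]
Substituting $\Delta z=\beta(x^+-z)$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{Condat} L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158, 2013.
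\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{Ha} J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games. arXiv:2610.07814.
\bibitem{Kulpa} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104, 1997.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{LMX} Q. Lin, R. Ma and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.}, 82, 2022.
\bibitem{MT} Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{Mourrat} J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
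\bibitem{PVZ} J. Pe\~na, J. C. Vera and L. F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. \emph{Math. Program.}, 187, 2021.
\bibitem{WW} D. W. Walkup and R. J.-B. Wets. A Lipschitzian characterization of convex polyhedra. \emph{Proc. Amer. Math. Soc.}, 23, 1969.
\bibitem{WYZ} Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78, 2019.
\bibitem{XW} K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396.
\bibitem{Yen} N. D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. \emph{Math. Oper. Res.}, 20, 1995.
\bibitem{ZL20} J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 30, 2020.
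\bibitem{ZL22} J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv:2006.16440.
\bibitem{ZPL} J. Zhang, W. Pu and Z.-Q. Luo. On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints. arXiv:2207.06304.
\bibitem{ZhuLi} L. Zhu and J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954.
\end{thebibliography}
\end{document}
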